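# WORST-CASE PERFORMANCE BOUNDS FOR FIRST-FIT AND BEST-FIT WITH LIMITED PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-fit and best-fit bin packing algorithms have asymptotic worst-case ratio 17/10. The classical examples require exponentially fine distinctions between sizes, and we ask how much of this precision is necessary. We show that on every finite set of sizes the two algorithms have the same asymptotic ratio. If the sizes are the multiples of 1/C, with C ≥ 300, this ratio falls short of 17/10 by an amount between $0.19\,C^{-\gamma}$ and $C^{-\gamma}$, where $\gamma=\log_{10}4=0.602\ldots$. For the worst sets of D sizes the shortfall is $\Theta(2^{-D/2})$. Consequently, to force ⌊1.7k⌋ bins on a list which fits in k, an integer capacity of order $k^{\log_4 10}$ and $2\log_2k+O(1)$ distinct sizes are necessary and sufficient. The exponent corresponding to γ is also found for lists with no number larger than a fixed α ≤ 1/2.

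## 1. Introduction

A worst-case bound is called best possible when some family of inputs approaches it. Such a family may use numbers which cannot occur in the intended application. When fields are packed into words, or files onto tracks, the capacity is a fixed integer and the sizes are integers. In cutting stock there are often very many pieces but few different lengths. In this paper we determine how much the classical guarantee for two packing algorithms improves under these restrictions.

Let L be a list of numbers in (0, 1], and let L\* be the least number of unit bins which can hold them. The *level* of a bin is the sum of its contents, and its *gap* is one minus its level. Both algorithms take the elements in order, and start a new bin only for an element which fits in no bin already in use.

ALGORITHM 1 (First-fit). Among the bins in use with enough room, choose the one started earliest.

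ALGORITHM 2 (Best-fit). Among the bins in use with enough room, choose the earliest one of highest level.

Let FF(L) and BF(L) be the numbers of bins used. Johnson, Demers, Ullman, Garey and Graham [8] proved that both are at most 1.7L\* + 2, and that the factor 1.7 cannot be lowered. Dósa and Sgall [4], [5] improved the bound to ⌊1.7L\*⌋ and showed that it is attained for every value of L\*.

The lower bound of [8] has a curious feature. Three sizes suffice for the ratio 5/3, and one small list, with L\* = 10, reaches 17/10 in units of 1/101. The general construction, however, perturbs 1/6, 1/3 and 1/2 by amounts as small as roughly $18^{-L^*/10}$, and its number of distinct sizes grows linearly with L\*. Is this forced by the problem? We know of no earlier treatment of the question. Related restrictions have been studied for average-case behavior on discrete distributions [3], for sizes which divide one another [2], and for optimal on-line packing of two sizes [7].

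For a finite nonempty set S ⊂ (0, 1], write L ⊆ S if every element of L lies in S, and let

$$R_{FF}(S)=\limsup_{k\to\infty}\ \max\{FF(L)/k:\ L\subseteq S,\ L^*=k\}.$$

Define $R_{BF}(S)$ likewise. We shall see that the two are equal, and we denote their value by R(S). Put

$$S_C=\{1/C,2/C,\dots,1\},\qquad \gamma=\log_{10}4,\qquad E(C)=C^{\gamma}\left(\tfrac{17}{10}-R(S_C)\right).$$

Our main results are the following.

$$0.19\le E(C)\le 1\quad\text{for all } C\ge300. \tag{1}$$

$$0.19\le\liminf_{C\to\infty}E(C)\le0.22,\qquad 0.24\le\limsup_{C\to\infty}E(C)\le0.49. \tag{2}$$

$$\tfrac1{2000}\,2^{-D/2}\le \tfrac{17}{10}-\sup_{|S|\le D}R(S)\le 2\cdot2^{-D/2}\quad\text{for all }D\ge2. \tag{3}$$

For fixed α ∈ (0, 1/2] and m = ⌊1/α⌋, as C → ∞,

$$\frac{m+1}{m}-R(S_C\cap(0,\alpha])=\Theta(C^{-\gamma_m}),\qquad \gamma_m=\frac{\log (m^2-m)}{\log m^2}. \tag{4}$$

By (2), E(C) has no limit. The performance guarantees behind (1)–(4) have an additive constant of at most 5, independent of C and D, so they also apply when the precision grows with the list. We deduce that the least capacity at which the bound ⌊1.7k⌋ is attained with L\* = k is $\Theta(k^{1/\gamma})=\Theta(k^{1.66\ldots})$, and that the least number of sizes is $2\log_2k+O(1)$.

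Our examples use the same kinds of bins as those of [8], but arrange them in a branching tree instead of a chain. Our upper bounds use the weighting method of [8], with weights written as a scaled size plus a bonus, as in [4], [5]. The new feature is a weighting function which behaves like a γth power near 1/6 and 1/3.

## 2. Finite sets of sizes

Sets of elements may contain repetitions. A nonempty set X is *legal* if sum(X) ≤ 1, and *blocking* if

$$\operatorname{sum}(X)+\min(X)>1.$$

Thus a bin holding a blocking set has no room for a further copy of any of its elements. For a function w we write w(X) for the sum of its values over X.

LEMMA 2.1. *Let $X_1,\dots,X_n$ be legal sets such that, for i < j, every element of $X_j$ exceeds the gap of $X_i$. If L lists these sets in order, then FF(L) = BF(L) = n. In particular, this holds for any legal blocking sets arranged by nondecreasing gap.*

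*Proof.* By induction on j, no element of $X_j$ fits in the first j − 1 bins, and all of them go into bin j. ∎

The same ordering condition is used in maximum resource bin packing [1]. For a converse, call a bin in a completed packing *exceptional* if no subset of its contents is blocking.

LEMMA 2.2. *In an FF or BF packing, let $Q_1,\dots,Q_t$ be the exceptional bins in order. Let $x_i$ be the least element of $Q_i$, and $g_i$ its final gap. Then*

$$x_1\le g_1<x_2\le g_2<\cdots<x_t\le g_t.$$

*Proof.* We have $x_i\le g_i$ because $Q_i$ is not blocking. It remains to show that no element placed in an exceptional bin Q would have fit in an earlier bin P. For FF this is clear.

For BF, consider the first element placed in Q which would have fit in P. Just before this placement, the level of Q is at least that of P, so Q is nonempty. Each element already in Q failed to fit in P. It therefore exceeds the present gap of P, and hence that of Q. The present contents of Q are thus blocking, a contradiction. ∎

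THEOREM 2.3. *For finite nonempty S, let R(S) be the least r for which some w: S → [0, ∞) gives every legal blocking set weight at least 1, and every legal set weight at most r. Then $R_{FF}(S)=R_{BF}(S)=R(S)$.*

*Proof.* By Lemma 2.2 there are at most |S| exceptional bins. Each other bin has weight at least 1, so both algorithms use at most w(L) + |S| ≤ R(S)L\* + |S| bins.

The definition of R(S) is a feasible, bounded linear program with integer coefficients, similar to the cutting-stock program of [6]. By duality there are rational multiplicities $y_X\ge0$ for the legal blocking sets, and $z_Y\ge0$ for the legal sets, with $\sum y_X=R(S)$ and $\sum z_Y=1$, such that each size occurs in the second family at least as often as in the first. Multiply by any common denominator N and apply Lemma 2.1. We obtain arbitrarily long lists with L\* ≤ N on which both algorithms use N·R(S) bins. ∎

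Note that if a list L ⊆ S can be partitioned into n legal blocking sets, then n ≤ w(L) ≤ R(S)L\*. The next lemma will let us replace the additive term |S| by a constant.

LEMMA 2.4. *Let S be finite, let n be a positive integer, and let w: S → [0, ∞) be nondecreasing. Suppose that every blocking set, legal or not, has weight at least 1, and that $w(x)\ge\frac{n+2}{n+1}x$ for x ≤ 1/2. If w varies by at most Δ on $S\cap(\frac1{n+2},\frac12]$, then for all L ⊆ S,*

$$FF(L),\ BF(L)\le w(L)+2+n\Delta.$$

*Proof.* Only exceptional bins can weigh less than 1. They contain no element above 1/2, so those with $g_i\le1/(n+2)$ also weigh at least 1. Let the others, if any, be $Q_s,\dots,Q_t$.

For s < i < t we have $x_i>1/(n+2)$. Since $Q_i$ is not blocking, it has at most n elements. Replace each of them which is smaller than $x_{i+1}$ by $x_{i+1}$. As $x_{i+1}>g_i$, the result is blocking, and so

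$$1-w(Q_i)\le n\,(w(x_{i+1})-w(x_i)).$$

These bounds sum to at most nΔ. The bins $Q_s$ and $Q_t$ each fall short by at most 1. ∎

## 3. Lower bounds

In this section sizes are measured in units of 1/C. We begin with an example for C = 101. The six bins

$$4\times\{51,34,16\},\qquad\{51,22,28\},\qquad\{51,46\}$$

can be regrouped into the ten legal blocking sets

$$\{16,16,16,16,22\},\qquad\{28,46\},\qquad2\times\{34,34\},\qquad6\times\{51\}.$$

One element well above C/3, namely 46, has been used up, and four elements slightly above C/3 have been set free. With more precision, each of these four could play the part of the 46 in a further copy of the pattern. Each generation multiplies the number of copies by 4 and requires 10 times the precision. This is the source of the exponent γ.

In general, let h = ⌊(C − 1)/2⌋ and ℓ = C − h, so that ℓ > C/2. Define

$$a_0=\lfloor C/3\rfloor+1,\quad b_j=h-a_j,\quad c_j=C+1-5b_j,\quad d_j=h-c_j,\quad a_{j+1}=C+1-2d_j.$$

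Put $a^*=(4h-C-1)/3$, which is C/3 − 1 for odd C and C/3 − 5/3 for even C. Then $a_{j+1}-a^*=10(a_j-a^*)$. With $\theta=a_0-a^*$ we get

$$a_j=a^*+\theta10^j,\qquad b_j\ge C/6+1/2-\theta10^j.$$

Here 4/3 ≤ θ ≤ 8/3, and θ = 4/3 when C ≡ 5 (mod 6).

Suppose that $\theta10^J\le C/42$. Then for j ≤ J,

$$C/3<a_j<5C/14,\qquad C/7<b_j<C/6,$$

and for j < J,

$$C/6+1<c_j<a_{j+1}/2<5C/28,\qquad 9C/28<d_j<C/3.$$

The following sets are therefore legal and blocking:

- {ℓ}, any two a's, and any six elements of (C/7, C/6);
- $\{b_j,b_j,b_j,b_j,c_j\}$, which has gap $b_j-1$, for j < J;
- $\{d_j,a_{j+1}\}$, which has gap $d_j-1$, for j < J.

Take a rooted tree with M nodes, at most J generations, and at most four children per node. Any M with $1\le M\le(4^J-1)/3$ is possible. Give the root the index J − 1, and each child an index one less than its parent's. For each node of index j, form four bins $\{\ell,a_j,b_j\}$ and one bin $\{\ell,c_j,d_j\}$.

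We regroup these 5M bins as follows. Each ℓ stands alone. A node of index j yields the sets $\{b_j,b_j,b_j,b_j,c_j\}$ and $\{d_j,a_{j+1}\}$, taking $a_{j+1}$ from its parent. The root needs one $a_J$ from outside the tree. There remain 4M − (M − 1) = 3M + 1 unused a's.

THEOREM 3.1. *For all integers k ≥ 13 and $C\ge500\,k^{1/\gamma}$ there is a list $L\subseteq S_C$, with at most $2\log_2k+6$ distinct sizes, such that L\* = k and FF(L) = BF(L) = ⌊1.7k⌋.*

*Proof.* First let k ≡ 0, 3, 6 or 9 (mod 10). Choose t and i from the table and write k = 5M + 6 + t. Then M ≥ 1 and M ≡ t + i (mod 2).

| k mod 10 | 0 | 3 | 6 | 9 |
|---|---|---|---|---|
| t | 4 | 2 | 0 | 3 |
| i | 0 | 1 | 0 | 1 |

Let J be least with $(4^J-1)/3\ge M$. Then $4^J<2.4k$, so

$$42\,\theta10^J\le112\,(2.4k)^{1/\gamma}\le C.$$

To the 5M bins of the tree add six bins $\{\ell,a_J,b_J\}$ and t bins $\{\ell,c_{J-1},d_{J-1}\}$. There are now k bins, each containing ℓ, so L\* = k. The number of sizes is at most $4J+3<2\log_2k+6$.

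The six $b_J$'s form a blocking set. One $a_J$ serves the root, and t more are paired with the new $d_{J-1}$'s. If t > 0, the t new $c_{J-1}$'s and i copies of $a_J$ form one further set T. The remaining a's number 3M + 6 − t − i, which is even, and we pair them.

Place first the sets containing b's, then T if present, then all the others. Order the first and last groups by nondecreasing gap. Gaps in the first group are below C/6, and all later elements exceed C/6. The sum of T is at least $4c_{J-1}$ and less than 25C/28. Thus T is legal, and since $3c_{J-1}>C-h$, its gap is less than $h-c_{J-1}=d_{J-1}$. No later element is smaller than $d_{J-1}$, so Lemma 2.1 applies.

Writing [t > 0] for the indicator of t > 0, the number of sets is

$$k+2M+1+t+[t>0]+\tfrac12(3M+6-t-i).$$

In the four cases this equals 1.7k minus 0, 0.1, 0.2 and 0.3, respectively.

If k ≡ 1, 4 or 7, add a bin {ℓ} to the example for k − 1. If k ≡ 2, 5 or 8, add two bins $\{\ell,a_0\}$ to the example for k − 2. The last group gains one or three blocking sets, and the total is still within 0.9 of 1.7k. ∎

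THEOREM 3.2. (i) *E(C) ≤ 1 for C ≥ 300. Moreover, lim sup E(C) ≤ 0.49 and lim inf E(C) ≤ 0.22.*

(ii) *For each D ≥ 2 there is a set S of at most D sizes with $R(S)\ge1.7-2\cdot2^{-D/2}$.*

*Proof.* Use the full tree, with $M=(4^J-1)/3$ nodes (none if J = 0), and one further bin $\{\ell,a_J\}$. This gives $N=5M+1=(5\cdot4^J-2)/3\ge4^J$ bins. We take 6C copies of the configuration, so that all groupings below come out evenly. The number of blocking sets per copy is

$$N+2M+\tfrac12(3M+1)=1.7N-\tfrac15.$$

Only 4J + 2 sizes occur. Taking J = ⌊(D − 2)/4⌋ ≥ (D − 5)/4 and C large proves (ii).

For (i), let J be largest with $p=\theta10^J/C\le1/42$, so that p > 1/420. The further bin has room $b_J$. Fill it with one element σ = ⌊C/7⌋ + 1 ≤ $b_J$ and with $b_J-\sigma$ elements of size 1. Six σ's form a legal blocking set, as do C ones. Each copy therefore gains

$$\frac16+\frac{b_J-\sigma}{C}\ge\frac16+\frac1{42}-p-\frac1{2C}$$

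sets. Since $C^\gamma=4^J(\theta/p)^\gamma$, we obtain

$$E(C)\le\theta^\gamma\cdot\frac{4^J}{N}\cdot p^{-\gamma}\left(\frac1{105}+p+\frac1{2C}\right).$$

The function $p^{-\gamma}(A+p)$, with A > 0, is convex in log p. Checking the endpoints 1/420 and 1/42 shows that it is below 0.516 for A = 1/105 + 1/600, and below 0.452 for A = 1/105. Also $\theta^\gamma<1.805$, while $4^J/N$ is at most 1 and tends to 3/5. The first two assertions follow.

Finally, let C ≡ 5 (mod 6) be nearest to $(280/3)10^J$, and let J → ∞. Then θ = 4/3 and p → 1/70, so the bound tends to

$$\tfrac35\left(\tfrac43\right)^\gamma\,70^\gamma/42<0.22.\qquad∎$$

## 4. Upper bounds

We return to bins of capacity 1. The two results of this section show that the trees of §3 are optimal up to constant factors.

THEOREM 4.1. *If C ≥ 300 and $L\subseteq S_C$, then*

$$FF(L),\ BF(L)\le\left(1.7-0.19\,C^{-\gamma}\right)L^*+5.$$

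*For even C, the constant 0.19 may be replaced by 0.24.*

THEOREM 4.2. *If L contains at most D distinct sizes, then*

$$FF(L),\ BF(L)\le\left(1.7-2^{-D/2}/2000\right)L^*+5.$$

Both proofs use weights of the form

$$w(x)=\tfrac76x+\tfrac1{180}v(x)\quad(x\le\tfrac12),\qquad w(x)=1\quad(x>\tfrac12).$$

We call v the *bonus*. The following lemma disposes of all configurations except those resembling the ones in §3. All sizes in it are understood to lie in S.

LEMMA 4.3. *Let S be finite, 0.49 ≤ η ≤ 1/2 and 19 ≤ K ≤ 21. Suppose every set with sum less than 1/2 has sum at most η. Let v: S ∩ (0, 1/2] → [0, K] be nondecreasing and satisfy:*

(W1) *v(x) = 0 for x ≤ 1/7; v(x) ≤ 1 for x ≤ 1/6; 90x − 15 ≤ v(x) ≤ 8 for x ≤ 1/4; and v(x) ≥ 12 for x > 1/4.*

(W2) *v(x) + v(y) ≤ K whenever x > 1/7, y > 1/4 and x + y < 1/2.*

(W3) *Every blocking pair in (1/4, 1/2] has weight at least 1.*

(W4) *Every blocking set of five elements of (1/7, 1/4] has weight at least 1.*

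*Then FF(L), BF(L) ≤ rL\* + 5 for all L ⊆ S, where r = 1 + 7η/6 + K/180.*

*Proof.* We treat legal sets and blocking sets in turn.

CLAIM 4.3.1. *Every legal set has weight at most r.*

We have v(x) ≤ 84x throughout. A legal set with no element above 1/2 therefore weighs at most 7/6 + 84/180 < r.

If there is an element above 1/2, the others sum to at most η, and we must bound their bonus by K. At most three of them exceed 1/7. If one exceeds 1/4, then at most one other exceeds 1/7, and either (W2) or v ≤ K applies. Otherwise the bonus is at most 8 + 8 + 1, since three of them cannot all exceed 1/6.

CLAIM 4.3.2. *Every blocking set has weight at least 1.*

We may assume that no element exceeds 1/2 and that the sum is 1 − g with g > 1/7. All elements exceed g, so their number n is between 2 and 5. Also g < 1/(n + 1), and the largest element exceeds 1/(n + 1). We need a total bonus of at least 210g − 30.

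*Case n = 2.* Both elements exceed 1/4, and (W3) applies.

*Case n = 3.* The largest element has bonus at least 12, and each other has bonus at least 90g − 15. The total is at least 180g − 18 ≥ 210g − 30.

*Case n = 4.* A bonus of 12 suffices. Either some element exceeds 1/4, or the bonus is at least 90(1 − g) − 60 > 12.

*Case n = 5.* A bonus of 5 suffices. Either some element exceeds 1/4, or (W4) applies.

Finally, w is nondecreasing and lies between 1/6 and 7/10 on (1/7, 1/2]. The two claims and Lemma 2.4, with n = 5, complete the proof. ∎

*Proof of Theorem* 4.1. Put

$$\eta=\frac{\lfloor(C-1)/2\rfloor}{C},\qquad z=\frac{1+1/C}{6},\qquad s=3z-\eta,\qquad\kappa=0.27,\qquad\varepsilon=\tfrac35\,\kappa\left(\tfrac43s\right)^\gamma.$$

For odd C we have s = 1/C and $\varepsilon=(0.192\ldots)C^{-\gamma}$. For even C we have s = 3/(2C) and $\varepsilon=(0.245\ldots)C^{-\gamma}$. Since C ≥ 300,

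$$1/C\le s\le\varepsilon\le1/120,\qquad 0\le\tfrac12-\eta\le\tfrac23s.$$

Let $K=21-180\varepsilon+210(\frac12-\eta)$. Then 19.5 ≤ K ≤ 21, and the number r of Lemma 4.3 is 1.7 − ε. It remains to construct v.

Let P = 0.00706… be the point where $\kappa p^\gamma$ has slope 7/6. Define $\psi(p)=\kappa p^\gamma$ for 0 ≤ p ≤ P, and continue ψ along its tangent for p > P. Then ψ is concave and $\psi(p)\ge\kappa p^\gamma$. The function ψ(p) − 7p/6 is nondecreasing, with maximum 0.00544… < 1/180.

Beyond P, the quantity pψ′(p)/ψ(p) increases from γ. Hence $\psi(p)/p^\gamma$ is nondecreasing, and ψ(10p) ≥ 4ψ(p).

For p ≥ 0 let f(p) = ψ(p + s/3) − 2ε/3. This function is concave and increasing. From the definition of ε and the inequality $4^\gamma<5/2$ we obtain

$$f(0)\ge0,\qquad f(s)\ge\varepsilon,\qquad f(10p+3s)\ge4f(p)+2\varepsilon. \tag{5}$$

In particular f(3s) ≥ 2ε. Define

$$G(t)=\begin{cases}-f(-t),&t<0,\\ f(2t+3s)-2\varepsilon,&t\ge0.\end{cases}$$

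Then G(t) − 7t/6 is nondecreasing on the real line. For t ≥ 0 it is at least 7t/6. For t < 0 it lies between −1/180 − 7s/18 + 2ε/3 and 0.

For real y, with t = y − z, put

$$U(y)=180\left(\tfrac15+G(t)-\tfrac76y\right)=1-\frac{35}{C}+180\left(G(t)-\tfrac76t\right).$$

Thus U is nondecreasing, and U ≥ 120ε − 105s ≥ 0 everywhere. Let u(y) = 0 for y ≤ 1/7, and u(y) = min{U(y), 15/2} otherwise. Our bonus is

$$v(x)=\begin{cases}u(x),&x\le1/4,\\ K-u(\eta-x),&1/4<x\le1/2.\end{cases}$$

CLAIM 4.1.1. *The function v is nondecreasing, takes values in [0, K], and satisfies* (W1) *and* (W2).

The function u is nondecreasing with values in [0, 15/2], and K − 15/2 ≥ 12. For x ≤ 1/6 we have x < z, so U(x) ≤ 1, while 90x − 15 ≤ 0. An element of $S_C$ above 1/6 has the form x = z + t with t ≥ 0, and then

$$U(x)\ge1-35/C+210t\ge15/C+90t=90x-15.$$

Since also 90x − 15 ≤ 15/2 for x ≤ 1/4, this gives everything but (W2). In (W2) we have x < 1/4 and x ≤ η − y, so v(x) ≤ u(η − y) = K − v(y).

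CLAIM 4.1.2. (W3) *holds.*

Since u ≤ U, every x in (1/4, 1/2] satisfies

$$w(x)\ge\tfrac12-\varepsilon-G(\eta-x-z).$$

Let x ≤ x′ be a blocking pair. The sizes are multiples of 1/C, so 2x + x′ ≥ 6z. Thus t = η − x − z and t′ = η − x′ − z satisfy t′ ≤ t and 2t + t′ ≤ −3s. We must show that G(t) + G(t′) ≤ −2ε.

If t ≥ 0, this follows from G(t′) ≤ −f(2t + 3s). If t ≤ −s, both terms are at most −f(s) ≤ −ε. If t = −p with 0 < p < s, then

$$-G(t)-G(t')\ge f(p)+f(3s-2p).$$

The right side is concave in p, and by (5) it is at least 2ε at both p = 0 and p = s.

CLAIM 4.1.3. (W4) *holds.*

The five elements sum to more than 5/6, so we are done if one of them has bonus 15/2. Otherwise write them as $z+t_i$, with weights $1/5+G(t_i)$. The blocking condition gives $\sum t_i+\min t_i\ge0$, and we must show that $\sum G(t_i)\ge0$.

This is clear if no $t_i$ is negative. Suppose that j of them are negative, with mean −p. Then 1 ≤ j ≤ 4, and the others sum to at least (j + 1)p. On [0, ∞) the function G is nonnegative and concave, hence subadditive. Using also the concavity of f, we find

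$$\sum G(t_i)\ge G((j+1)p)-jf(p).$$

For fixed p the right side is concave in j ∈ [0, 4]. It is nonnegative at j = 0. At j = 4 it equals f(10p + 3s) − 2ε − 4f(p), which is nonnegative by (5).

The theorem now follows from Lemma 4.3. ∎

*Proof of Theorem* 4.2. Let S be the set of sizes in L. Give each x ∈ S ∩ (1/7, 1/2] a type and a deviation δ(x) according to the table. The quantities e and ρ in the last column are defined below.

| type | interval | δ(x) | v(x) |
|---|---|---|---|
| a | (1/3, 1/2] | x − 1/3 | 20 + eρ(x) |
| b | (1/7, 1/6] | 1/6 − x | 1 − eρ(x) |
| c | (1/6, 1/4] | 2(x − 1/6) | 1 + 39δ(x) + eρ(x) |
| d | (1/4, 1/3] | 2(1/3 − x) | 20 − 39δ(x) − eρ(x) |

Write y ≺ x if δ(y) < δ(x) and the type of y immediately precedes that of x in the cycle a, b, c, d, a. We define ρ in order of increasing deviation. Let ρ⁻(x) be the largest ρ(y) with y ≺ x, or 0 if there is no such y. Set

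$$\rho(x)=\begin{cases}\rho^-(x)&\text{for type a},\\ \rho^-(x)+1&\text{for types b and d},\\ 4\rho^-(x)&\text{for type c}.\end{cases}$$

Within each type, ρ is nondecreasing in δ.

To bound ρ, add to it 5/3, 2/3, 8/3 and 5/3 for types a, b, c and d, respectively. Follow maximizing predecessors back from x, obtaining a chain of at most D sizes. The shifted value is at most 8/3 at the start of the chain. It is multiplied by 4 at each step from b to c, and is unchanged at other steps. There are at most (D + 2)/4 steps from b to c, so $\rho\le\frac{16}3\,2^{D/2}$.

Put $e=\frac3{32}2^{-D/2}$, so that eρ ≤ 1/2. Take η = 1/2, K = 21 − e, and v = 0 on (0, 1/7]. For types c and d we have δ ≤ 1/6. It follows from the table that v is nondecreasing, takes values in [0, K], and satisfies (W1).

In (W2), the types of (x, y) are (b, a), (c, d) or (b, d). In the first case y ≺ x, so ρ(x) ≥ ρ(y) + 1. In the second x ≺ y, so ρ(y) ≥ ρ(x) + 1. In the third ρ(x) ≥ 1. Each case gives v(x) + v(y) ≤ 21 − e.

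In (W3), let x ≤ y. If x has type a, both weights exceed 1/2. Otherwise x has type d and y > 1 − 2x = 1/3 + δ(x), so x ≺ y. The sum exceeds 2/3 + δ(x)/2, and the bonus is at least 40 − 39δ(x). The weight is therefore at least 1 + (105 − 39)δ(x)/180 ≥ 1.

In (W4) a bonus of 5 suffices, and this is immediate if no element has type b. Otherwise let x be the least element and y the greatest. From 2x + 4y > 1 we see that y has type c and x ≺ y. Thus ρ(y) ≥ 4ρ(x). At most four elements have type b, and each has ρ ≤ ρ(x), so the bonus is at least 5.

Lemma 4.3 now applies, with $r=1.7-e/180=1.7-2^{-D/2}/1920$. ∎

Theorems 3.2, 4.1 and 4.2 establish (1), (2) and (3). We can also answer the question raised in the introduction.

COROLLARY. *Among lists with L\* = k and FF(L) = ⌊1.7k⌋, the least C with $L\subseteq S_C$ is $\Theta(k^{\log_410})$, and the least number of distinct sizes is $2\log_2k+O(1)$, as k → ∞. The same holds if we require only FF(L) ≥ 1.7k − c for a fixed c ≥ 1, and it holds with BF in place of FF.*

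*Proof.* Theorem 3.1 supplies the lists. Conversely, suppose that at least 1.7k − c bins are used. Theorem 4.2 gives $2^{D/2}\ge k/(2000(c+5))$. For C ≥ 300, Theorem 4.1 gives $C^\gamma\ge0.19k/(c+5)$. Any C < 300 has a multiple between 300 and 600, and so is excluded for large k. ∎

## 5. Lists with small elements

When no element exceeds α ≤ 1/2, both algorithms have asymptotic ratio (m + 1)/m, where m = ⌊1/α⌋ [8, Theorem 2.3]. The examples given there again use exponentially small perturbations. Put μ = m(m − 1), so that $(m^2)^{\gamma_m}=\mu$ and $0<\gamma_m<1$.

THEOREM 5.1. *For each α ∈ (0, 1/2] there are constants $A_1,A_2>0$ such that, for all sufficiently large C,*

(i) $R(S_C\cap(0,\alpha])\ge\frac{m+1}m-A_1C^{-\gamma_m}$;

(ii) *$FF(L),\,BF(L)\le\left(\frac{m+1}m-A_2C^{-\gamma_m}\right)L^*+4$ for all $L\subseteq S_C\cap(0,\alpha]$.*

*Proof.* (i) In units of 1/C, let

$$x_0=\lfloor C/(m+1)\rfloor+1,\qquad y_j=C-mx_j,\qquad x_{j+1}=C+1-my_j.$$

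Writing $x_j=C/(m+1)+t_j$, we have $0<t_0\le1$ and $t_{j+1}=m^2t_j+1$, so $t_j<2m^{2j}$. Let J be largest with $2m^{2J}\le(\alpha-\frac1{m+1})C$. For large C we have J ≥ 1, and for j < J,

$$0<y_j<C/(m+1)<x_j<x_{j+1}\le\alpha C.$$

For each j < J take $(m-1)\mu^{J-1-j}$ bins, each holding $y_j$ and m copies of $x_j$. Add one bin $\{x_J\}$, and let $N\ge\mu^{J-1}$ be the total number of bins.

Regroup the elements into sets consisting of $x_{j+1}$ and m − 1 copies of $y_j$, and sets of m copies of $x_0$. The counts match exactly. A set of the first kind has gap $y_j-1$, and all the sets are legal and blocking. Each has m elements, so their number is

$$\frac{(m+1)(N-1)+1}{m}=\frac{m+1}{m}N-1.$$

Since $N=\Omega(C^{\gamma_m})$, this proves (i).

(ii) Return to capacity 1. Put s = 1/C, z = (1 + s)/(m + 1), β = s/(m² − 1), and

$$H(p)=\frac{(p+\beta)^{\gamma_m}-\beta^{\gamma_m}}{2m^3},\qquad e=H(s)=\frac{(\mu-1)\beta^{\gamma_m}}{2m^3}.$$

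For p ≥ 0 the function H is increasing, concave and subadditive. It is at most 1/(2m³) on [0, 1], and

$$H(m^2p+s)=\mu H(p)+e.$$

Let G(t) = −H(−t) for t < 0, and G(t) = (m − 1)H(t/m) for t ≥ 0. Then |G| ≤ 1/(2m²) on [−1, 1]. Let U(x) = 0 for x ≤ 1/(m + 2), and U(x) = 1/m + G(x − z) otherwise.

CLAIM 5.1.1. *Every legal set X has U(X) ≤ (m + 1)/m − e.*

At most m + 1 elements exceed 1/(m + 2). If at most m do, then U(X) ≤ 1 + 1/(2m), which suffices. Otherwise write these elements as $z+t_i$, so that $\sum t_i\le-s$. Suppose that j of the $t_i$ are nonnegative, with mean q (take q = 0 if j = 0). Then j ≤ m and

$$\sum G(t_i)\le j(m-1)H(q/m)-H(s+jq).$$

For fixed q the right side is convex in j, and it equals −e at both j = 0 and j = m.

CLAIM 5.1.2. *A blocking set X of m elements, all exceeding 1/(m + 2), has U(X) ≥ 1.*

Here $\sum t_i+\min t_i\ge0$. Suppose that j of the $t_i$ are negative, with mean −p (take p = 0 if j = 0). Then j ≤ m − 1 and

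$$\sum G(t_i)\ge(m-1)H((j+1)p/m)-jH(p).$$

For fixed p the right side is concave in j, nonnegative at j = 0, and zero at j = m − 1.

Now put λ = 1/(m + 1)², and define the nondecreasing function

$$w(x)=(1-\lambda)\frac{m+1}{m}x+\lambda U(x)=\frac{m+2}{m+1}x+\lambda U(x).$$

By Claim 5.1.1, legal sets weigh at most (m + 1)/m − λe. A blocking set with sum at least (m + 1)/(m + 2) weighs at least 1. In any other blocking set all elements exceed 1/(m + 2), so there are at most m of them. There are at least m because none exceeds 1/m. Their sum thus exceeds m/(m + 1), and Claim 5.1.2 gives weight at least (1 − λ) + λ = 1.

Since w ≤ (m + 1)/m² on (0, α], Lemma 2.4 with n = m gives an additive term of at most 7/2. As λe is a positive constant times $C^{-\gamma_m}$, (ii) follows. ∎

## 6. Concluding remarks

(i) The proof of the 17/10 bound in [8] uses only two properties of a packing rule: a new bin is started only when necessary, and a bin of strictly lowest level receives only elements which fit in no earlier bin. These properties do not imply Theorem 4.1 or Theorem 4.2.

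To see this, let C = 6n with n large, and fill bins one after another with

- {n + 6, n + 6, n − 5, n − 5, n − 5}, 4t times;
- {2n + 4, 2n − 7}, 8t times;
- {2n + 4, 2n + 4}, 2t times;
- {3n + 1}, 20t times.

Add an element 11 to each of the first 12t bins immediately after the next bin receives its first element. Both properties hold, and 34t bins are used. Apart from the 11's, everything fits in 12t bins {3n + 1, 2n + 4, n − 5} and 8t bins {3n + 1, 2n − 7, n + 6}. Thus, as t → ∞, six sizes give the ratio 17/10 − O(1/C).

(ii) What are the limit points of E(C)? The construction suggests that E(C) is asymptotically a periodic function of log₁₀ C within each residue class modulo 6. We have not proved this.

(iii) What is the exact worst-case ratio for D sizes? The constants in (3) are far apart, and we have made no attempt to optimize them.
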